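# A taxonomy for graded consistency: the tent map behind LFI1 and LFI3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-valued logics that continue LFI1 and LFI3 along Coniglio and Ongaratto's hierarchy of controlled consistency. We consider the axiomatic extensions of mbCciw in which the following hold in every context: the De Morgan lattice laws, the definition of implication from strong negation, and two laws distributing consistency over instances of excluded middle. These postulates mention neither numbers nor a linear order. Nevertheless, we prove that every such logic is determined by submatrices of a single matrix: the unit interval, with countably many points doubled, where negation is $1-x$, consistency is $|2x-1|$, and the values above $1/3$ are designated. The least such logic, LGC, is strongly complete for this matrix. Adding the axiom $\circ^{n+2}\alpha$ yields a logic with exactly $2^{n+1}+1$ values, which is LFI1 for $n=0$ and LFI3 for $n=1$. We classify the axiomatic extensions of these finite-valued logics, and also those of LGC that are contained in LFI1 and have a characteristic matrix. Among the axiomatic extensions of LGC with a characteristic matrix, only LFI1 is maximal w.r.t. classical logic, and only LFI3 is maximal w.r.t. LFI1. Finally, every non-trivial extension of LGC by finitely many axioms has the finite model property and is coNP-complete, and one can decide whether it controls consistency at some level.

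## 1 Introduction

In a Logic of Formal Inconsistency (LFI), a contradiction $\alpha,\neg\alpha$ becomes explosive in the presence of the consistency statement $\circ\alpha$ [2]. In the logic mbCciw, $\circ\alpha$ holds exactly when $\alpha$ is not contradictory, but $\circ\alpha$ may be contradictory in its turn. Coniglio and Ongaratto [7] stop this regress at a chosen level with the axiom

$$(\mathrm{cc}^n)\quad \circ^{n+2}\alpha .$$

Their logics $L_n^k$ lie between the dogmatist, who accepts $(\mathrm{cc}^0)$, and the skeptic, who accepts none of these axioms.

The first two levels have natural deterministic extensions. At level 0 there is the 3-valued logic LFI1, or J3 [2, 8]. At level 1 there is the 5-valued logic LFI3, obtained in [7] by ordering the truth values linearly, reading $\land$ and $\lor$ as minimum and maximum, and defining $\to$ from strong negation. It is suggested there that the method will go on to give logics with 8 values, 13 values, and so forth. This raises three questions. Which logics come after LFI1 and LFI3? How much choice is there in their truth tables? Is there a corresponding logic for the skeptic?

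We answer these questions under one further assumption, which LFI1 and LFI3 both satisfy. On a linear scale, it says that a more definite statement is at least as consistent: if $x\lor\neg x\le y\lor\neg y$, then $\circ x\le\circ y$. We express it by two equations and do not assume linearity. The resulting system is called the Logic of Graded Consistency, LGC.

Our main theorem says that these qualitative postulates force a numerical semantics. Every matrix obeying them defines the same logic as a submatrix of one fixed matrix $\mathbb T$, which is essentially the interval $[0,1]$ with

$$\neg x=1-x,\qquad \circ x=|2x-1|,\qquad x\text{ designated iff }x>1/3 .$$

Thus $\circ$ is the tent map of one-dimensional dynamics, drawn upside down. The axiom $(\mathrm{cc}^n)$ says that the truth values are multiples of $2^{-(n+1)}$, so the hierarchy has $3,5,9,17,\ldots$ values. The numbers $3,5,8,13,\ldots$ of [7] count the patterns of designation along their orbits. Questions about axiomatic extensions of LGC become questions about invariant sets of the tent map, and this gives our results on classification, maximality and decidability.

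Other families of many-valued paraconsistent logics are known. They include the ideal logics of Arieli, Avron and Zamansky [1], Łukasiewicz logics with order filters [5], and the Fibonacci-sized matrices that Fernández and Eisenberg obtain from iterated negation [9]. A monotonicity postulate for $\circ$ occurs in the fuzzy LFIs of Coniglio, Esteva and Godo [6], where it leaves room, in general, for many different operators.

The closest work is that of Coniglio, Esteva, Flaminio and Godo [4] on the Łukasiewicz square $*x=\max(0,2x-1)$, since the tent map is $*(x\lor\neg x)$. They start from this numerical operator, axiomatize its finite-valued logics, and characterize the finite chains that arise from it. Here the operator and the threshold are derived from postulates on consistency, for matrices that need be neither finite nor linear. We borrow their idea of separating values by repeated doubling. Assigning numbers to points through their itineraries is classical in dynamics [12], and it also underlies Freyd's description of the interval [10].

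## A First Look at LGC

The signature is $\Sigma=\{\land,\lor,\to,\neg,\circ\}$. The logic mbCciw consists of classical positive logic CPL$^+$, with modus ponens (MP), and the axioms

$$\alpha\lor\neg\alpha,\qquad \circ\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad \circ\alpha\lor(\alpha\land\neg\alpha).$$

We write ${\sim}\alpha:=\neg\alpha\land\circ\alpha$ for strong negation and $\mathsf d\alpha:=\alpha\lor\neg\alpha$ for the *definiteness* of $\alpha$. To adopt a *law* $\alpha\approx\beta$ is to adopt all axioms $\gamma[\alpha/p]\leftrightarrow\gamma[\beta/p]$, so that its two sides can be exchanged in every context $\gamma$.

**Definition 1.** LGC is mbCciw plus the following laws:

- (dm) the distributive lattice laws, $\neg\neg\alpha\approx\alpha$, and $\neg(\alpha\land\beta)\approx\neg\alpha\lor\neg\beta$;
- (imp) $\alpha\to\beta\approx{\sim}\alpha\lor\beta$;
- (g$\land$) $\circ(\mathsf d\alpha\land\mathsf d\beta)\approx\circ\alpha\land\circ\beta$;
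- (g$\lor$) $\circ(\mathsf d\alpha\lor\mathsf d\beta)\approx\circ\alpha\lor\circ\beta$.

For $n\ge0$, let LGC$_n$ := LGC + $(\mathrm{cc}^n)$.

Taking $\alpha=\beta$ in (g$\lor$) gives $\circ\mathsf d\alpha\approx\circ\alpha$, and hence $\circ\neg\alpha\approx\circ\alpha$. Therefore LGC$_n$ extends $L_n^k$ for every $k$.

From now on, an *extension* is a non-trivial axiomatic extension. It is finitary and has the deduction theorem, so it is determined by its theorems. A matrix *validates* a logic if it validates its theorems, and is *characteristic* for it if both have the same consequence relation. A homomorphism of matrices is *strict* if it preserves and reflects designation. A surjective strict homomorphism preserves the consequence relation.

**Definition 2.** A *graded matrix* is a pair $(A,D)$, where $A$ is a $\Sigma$-algebra satisfying the laws above as equations, and $D$ is a proper non-empty prime filter such that, for all $x$,

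$$\mathsf dx\in D,\qquad\qquad \circ x\in D\iff x\notin D\text{ or }\neg x\notin D .$$

An element $x$ is *contradictory* if $x,\neg x\in D$.

In a graded matrix, ${\sim}x\in D$ iff $x\notin D$. Hence $\land,\lor,\to,\sim$ behave classically with respect to designation. On a chain satisfying (dm), the laws (g$\land$) and (g$\lor$) are together equivalent to

$$(\mathrm{mon})\quad \mathsf dx\le\mathsf dy\ \Longrightarrow\ \circ x\le\circ y .$$

Indeed, (g$\land$) gives (mon) at once. Conversely, (mon) gives $\circ\mathsf dx=\circ x$, because $\mathsf{dd}x=\mathsf dx$, and both laws follow by comparing $\mathsf dx$ with $\mathsf dy$.

**Lemma 1.** LGC is sound for graded matrices. If $L$ is an extension of LGC and $\Gamma\nvdash_L\alpha$, then some graded matrix validates $L$ and refutes the inference from $\Gamma$ to $\alpha$.

*Proof.* Soundness follows from the definition. For the second claim, extend $\Gamma$ to a set $\Delta$ that is maximal among those not deriving $\alpha$. Membership in $\Delta$ is classical on $\land,\lor,\to$, and $\circ\beta\in\Delta$ iff $\beta\notin\Delta$ or $\neg\beta\notin\Delta$ [2].

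Identify $\beta$ with $\beta'$ when $\gamma[\beta/p]\in\Delta\Leftrightarrow\gamma[\beta'/p]\in\Delta$ for all $\gamma$ and $p$. This is a congruence compatible with $\Delta$, and it identifies the two sides of each law. So the quotient is a graded matrix. It validates $L$, since its valuations lift to substitutions, and the quotient map refutes the inference. ∎

## $\mathbb T$: the tent matrix

The interval $[0,1]$ needs one correction. The number $1/3$ is fixed by $|2x-1|$. If it were designated, it would be both contradictory and consistent; otherwise it would be neither. We therefore split it in two, together with all its iterated preimages. Put

$$Z_m=\Big\{\frac{k}{3\cdot2^m}\ :\ 0<k<3\cdot 2^m,\ 3\nmid k\Big\},\qquad Z=\bigcup_{m\ge0}Z_m .$$

The sets $Z_m$ increase with $m$ and are closed under $1-x$. The tent map sends $Z_{m+1}$ into $Z_m$ and $Z_0$ to $\{1/3\}$. Moreover, $a\in Z$ iff $|2a-1|\in Z$.

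**Definition 3.** The values of the *tent matrix* $\mathbb T$ are the pairs $(a,e)$ with $a\in[0,1]$, where $e=\pm1$ if $a\in Z$ and $e=0$ otherwise. They are ordered lexicographically. The connectives $\land,\lor$ are minimum and maximum, $\to$ is given by (imp), and

$$\neg(a,e)=(1-a,-e),\qquad \circ(a,e)=\begin{cases}(2a-1,\,e)&\text{if }a\ge 1/2,\\ (1-2a,\,-e)&\text{if }a\le1/2.\end{cases}$$

We write $a$ for $(a,0)$, also in comparisons when $a\in Z$, and $z^{\pm}$ for $(z,\pm1)$. A value $u$ is designated iff $u>1/3$. Finally,

$$\mathbb T_n=\{i/2^{n+1}: 0\le i\le 2^{n+1}\}.$$

The contradictory values are those between $1/3$ and $2/3$, and these are exactly the values $u$ with $\circ u<1/3$. Since (mon) holds, $\mathbb T$ is a graded matrix. Its subalgebras are the non-empty sets closed under $\neg$ and $\circ$, and each $\mathbb T_n$ is one. We write $\mathrm{Log}(X)$ for the consequence relation of a subalgebra $X$.

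On $\mathbb T_1$ we obtain the following table, whose first row gives the names used in [7].

| | $T$ | $t$ | $b$ | $f$ | $F$ |
|---|---|---|---|---|---|
| $u$ | 1 | 3/4 | 1/2 | 1/4 | 0 |
| $\neg u$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
| $\circ u$ | 1 | 1/2 | 0 | 1/2 | 1 |

The order, the designated values and the definition of $\to$ also agree with [7]. So $\mathbb T_1$ is the matrix of LFI3, $\mathbb T_0$ is that of LFI1, and $\{0,1\}$ is that of classical logic.

**Example** A committee entertains any statement that has the support of more than a third of its members. It rates the consistency of a statement by the margin of the vote. If seven of its eight members support $p$, then $p,\circ p,\circ^2p,\circ^3p,\circ^4p$ have the values $7/8,\ 3/4,\ 1/2,\ 0,\ 1$. There is no conflict about $p$ or about its consistency. A conflict first appears at $\circ^2p$, and from $\circ^4p$ onwards everything is settled.

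Let $u\equiv_m v$ mean that $u>z\Leftrightarrow v>z$ for all $z\in Z_m$. The classes of $\equiv_m$ are called *$m$-cells*. The *depth* of a formula is the greatest nesting of $\circ$ in it after $\to$ has been eliminated by (imp).

**Lemma 2.**

1. The relation $\equiv_m$ respects $\land,\lor,\neg$ and designation, and $u\equiv_{m+1}v$ implies $\circ u\equiv_m\circ v$. So the designation of a formula of depth at most $m$ depends only on the $m$-cells of the values of its variables.
2. Each $m$-cell contains exactly one element of $\mathbb T_m$.
3. With the order topology, $\mathbb T$ is compact, the cells form a base of clopen sets, and the operations are continuous.

*Proof.* (1) For $z\in Z_m$, we have $\circ u>z$ iff $u>(1+z)/2$ or $u<(1-z)/2$, and both bounds lie in $Z_{m+1}$. The other claims are immediate.

(2) In units of $2^{-m}$, the points of $Z_m$ have the forms $j+\frac13$ and $j+\frac23$, and those of $\mathbb T_m$ have the forms $j$ and $j+\frac12$. So the two sets alternate.

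(3) The chain $\mathbb T$ is complete, hence compact. The cells are clopen, they refine one another as $m$ grows, and they separate points because $Z$ is dense. Thus they form a base, and continuity follows from (1). ∎

The closure of a subalgebra is therefore a subalgebra. It has the same valid formulas, since it meets the same cells. If $X$ is a closed subalgebra, compactness of the space of valuations makes $\mathrm{Log}(X)$ finitary, and so $\mathrm{Log}(X)$ is an extension of LGC.

**Lemma 3.** Let $u\in\mathbb T$.

1. All the values $\circ^ku$ with $k\ge0$ are designated iff $u=1$. All those with $k\ge n+2$ are designated iff $u\in\mathbb T_n$.
2. The only value that designates all of $\Theta(p)=\{p,\neg p,\circ^2p,\circ^3p,\ldots\}$ is $1/2$.
3. For each $z\in Z$ there is a formula $\theta_z(p,q)$, independent of $u$, such that $\theta_z(u,1/2)$ is designated iff $u>z$.

*Proof.* (1) If all the $\circ^ku$ are designated, then none is contradictory, so all exceed $2/3$. The distance of their first coordinates from 1 doubles at each step and stays bounded, so it is 0. The converse is clear. For the second claim, $\circ^{n+2}u=1$ iff $\circ^{n+1}u\in\{0,1\}$ iff $u\in\mathbb T_n$.

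(2) Apply (1) with $n=0$.

(3) As in [4, Proposition 3.10], we use doubling. The maps $\circ(u\lor\frac12)$ and $\neg{\circ}(u\land\frac12)$ act as $\max(0,2u-1)$ and $\min(1,2u)$. Put $\theta_{1/3}=p$ and, for $z\neq1/3$,

$$\theta_z(p,q)=\begin{cases}\theta_{2z-1}(\circ(p\lor q),\,q)&\text{if }z>1/2,\\ \theta_{2z}(\neg{\circ}(p\land q),\,q)&\text{if }z<1/2.\end{cases}$$

The recursion terminates, because it passes from $Z_{m+1}$ to $Z_m$ and from $2/3$ to $1/3$. The claim follows by induction along it. ∎

## Rigidity of Graded Consistency

We now show that, as far as logic is concerned, $\mathbb T$ contains all graded matrices. The first step produces the linear order, and the second produces the numbers.

**Lemma 4.** Every graded matrix $(A,D)$ has a strict homomorphism onto a linearly ordered graded matrix.

*Proof.* If no element is contradictory, the characteristic function of $D$ is a strict homomorphism onto $\{0,1\}$. So assume that some $c$ is contradictory.

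Call $y$ *positive* if $y\ge\neg y$, that is, if $\mathsf dy=y$. Each $\mathsf dx$ is positive, and so is everything above a positive element. For positive $y,y'$, the laws (g$\land$) and (g$\lor$) say that

$$\circ(y\land y')=\circ y\land\circ y',\qquad \circ(y\lor y')=\circ y\lor\circ y'. \tag{$\dagger$}$$

Call $Q\subseteq A$ *prime* if it is a prime filter, $\emptyset$ or $A$. The usual map $Q\mapsto Q^*=\{x:\neg x\notin Q\}$ is an inclusion-reversing involution on prime sets [3]. Call a prime set $Q$ *active* if $\circ x\notin Q$ for some $x$. In that case there is a positive $u$ with $\circ u\notin Q$, namely $\mathsf dx$, and we put

$$Q'=\{x:\circ(x\lor u)\in Q\}.$$

We establish five facts.

(i) *$Q'$ is prime and does not depend on $u$.* By distributivity and $(\dagger)$, the map $x\mapsto\circ(x\lor u)$ is a lattice homomorphism, so $Q'$ is prime. If $v$ is another choice, then
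$$\circ(x\lor u)\lor\circ v=\circ(x\lor u\lor v)=\circ(x\lor v)\lor\circ u .$$
Since $\circ u,\circ v\notin Q$, both choices give the same set.

(ii) *$\circ x\in Q$ iff $\mathsf dx\in Q'$.* This holds because $\circ(\mathsf dx\lor u)=\circ x\lor\circ u$.

(iii) *If $Q\subseteq R$ are active, then $Q'\subseteq R'$.* An element $u$ chosen for $R$ also serves for $Q$.

(iv) *$Q'\subseteq (Q')^*$.* Otherwise $x\land\neg x\in Q'$ for some $x$. Put $y=\mathsf dx\land u$. Then $\circ y=\circ x\land\circ u\notin Q$, so $\mathsf dy\notin Q'$ by (ii). But $\mathsf dy\ge\neg y\ge\neg\mathsf dx=x\land\neg x$, a contradiction.

(v) *$D$ is active and $D'=D^*$.* Take $u=\mathsf dc$, so that $u,\neg u\in D$. Since $x\lor u\in D$, we have $\circ(x\lor u)\in D$ iff $\neg x\land\neg u\notin D$, that is, iff $\neg x\notin D$.

Now define

$$\mathcal Q_0=\{D^*,D\},\qquad \mathcal Q_{m+1}=\{Q',(Q')^*: Q\in\mathcal Q_m\text{ active}\}.$$

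By (v), $\mathcal Q_0\subseteq\mathcal Q_1$, and so by induction the families increase. Each of them is a chain under inclusion. For $m=0$, excluded middle gives $D^*\subseteq D$. For the inductive step, if $Q\subseteq R$ are active, then (iii) and (iv) give

$$Q'\subseteq R'\subseteq (R')^*\subseteq (Q')^* .$$

Thus $\mathcal Q=\bigcup_m\mathcal Q_m$ is a chain.

Identify two elements of $A$ when they belong to the same members of $\mathcal Q$. This relation respects $D$, $\land$ and $\lor$. It respects $\neg$, since $\mathcal Q$ is closed under $*$. It respects $\circ$: an inactive $Q$ contains every $\circ x$, and for active $Q$ we apply (ii) and $Q'\in\mathcal Q$. By (imp), it respects $\to$. So the quotient is a graded matrix, and it is linearly ordered because $\mathcal Q$ is a chain. ∎

**Lemma 5.** Every linearly ordered graded matrix $(C,D)$ in which $\neg$ has no fixed point has a strict homomorphism into $\mathbb T$.

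*Proof.* Let $s(x)=1$ if $x>\neg x$, and $s(x)=-1$ otherwise. For $f:C\to[0,1]$, put

$$(\Phi f)(x)=\frac{1+s(x)f(\circ x)}2 .$$

The operator $\Phi$ is a contraction for the supremum distance. By (mon), $\circ$ preserves order where $s=1$ and reverses it where $s=-1$. Also, $\Phi f\ge1/2$ on the former part and $\Phi f\le1/2$ on the latter. Hence $\Phi$ sends order-preserving functions to order-preserving functions, and its fixed point $\rho$ preserves order. The fixed point equation and $\circ\neg x=\circ x$ give

$$\rho(\neg x)=1-\rho(x),\qquad \rho(\circ x)=s(x)(2\rho(x)-1)=|2\rho(x)-1| .$$

Next we locate the threshold. There are three cases.

- If $x\notin D$, then $\neg x,\circ x\in D$. So $s(x)=-1$ and $x<\circ x$. Hence $\rho(x)\le1-2\rho(x)$, that is, $\rho(x)\le1/3$.
- If $x\in D$ and $s(x)=-1$, then $x$ is contradictory. So $\circ x\notin D$ and $\circ x<x$. Hence $1-2\rho(x)\le\rho(x)$, that is, $\rho(x)\ge1/3$.
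- If $x\in D$ and $s(x)=1$, then $\rho(x)\ge1/2$.

It remains to choose sides at the doubled points. Put $e(x)=0$ if $\rho(x)\notin Z$. If $\rho(x)=1/3$, put $e(x)=1$ for $x\in D$ and $e(x)=-1$ for $x\notin D$. In this situation $s(x)=-1$, $\rho(\circ x)=1/3$, and exactly one of $x,\circ x$ is designated. So in all the cases treated so far,

$$e(x)=s(x)\,e(\circ x).$$

For the remaining $x$, take this equation as the definition, by recursion on the least $k$ with $\rho(\circ^kx)=1/3$.

Let $h(x)=(\rho(x),e(x))$. By the displayed equations, $h$ commutes with $\neg$ and $\circ$. By the three cases and the choice of $e$, it preserves and reflects designation.

To see that $h$ preserves order, let $x\le y$ with $\rho(x)=\rho(y)\in Z$. We show $e(x)\le e(y)$ by induction on $k$. For $k=0$, this holds because $D$ is upward closed. For $k>0$, we have $s(x)=s(y)$, since $1/2\notin Z$. If this sign is $1$, then $\circ x\le\circ y$; if it is $-1$, then $\circ y\le\circ x$. In both cases the induction hypothesis gives $s(x)e(\circ x)\le s(y)e(\circ y)$.

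Therefore $h$ preserves $\land$ and $\lor$, and also $\to$ by (imp). ∎

**Theorem 1 (Rigidity).** Every graded matrix has the same consequence relation as some subalgebra of $\mathbb T$. If it contains the matrix of LFI1 as a submatrix, then it has exactly one strict homomorphism into $\mathbb T$.

*Proof.* Let $C$ be the linear quotient given by Lemma 4. If $\neg$ has no fixed point in $C$, put $\widehat C=C$.

Otherwise, obtain $\widehat C$ by replacing the unique fixed point $b$ by two adjacent points $b_0<b_1$, both designated and exchanged by $\neg$. Let $\pi:\widehat C\to C$ be the collapsing map, and let $\iota:C\to\widehat C$ be its section with $\iota(b)=b_1$. Define $\circ x=\iota(\circ\pi(x))$, and define $\to$ by (imp). Since $\pi$ and $\iota$ preserve order, (mon) holds. So $\widehat C$ is a graded matrix, and $\pi$ is a surjective strict homomorphism.

Lemma 5 gives a strict homomorphism $h:\widehat C\to\mathbb T$. Its image is the required subalgebra.

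Now suppose that the original matrix contains that of LFI1, with middle value $c$. Then $c$ is mapped to $b$, so both $b_0$ and $b_1$ designate $\Theta$. By Lemma 3, $h(b_0)=h(b_1)=1/2$. Hence $h$ factors through $C$, which proves existence. Any strict homomorphism $g$ into $\mathbb T$ must also satisfy $g(c)=1/2$. Thus, for each $z\in Z$, we have $g(x)>z$ iff $\theta_z(x,c)$ is designated, and this determines $g(x)$. ∎

**Theorem 2 (Soundness and Completeness).** Let $L$ be an extension of LGC. Then $\Gamma\vdash_L\alpha$ iff the inference holds in every closed subalgebra of $\mathbb T$ that validates $L$. In particular,

$$\mathrm{LGC}=\mathrm{Log}(\mathbb T),\qquad \mathrm{LGC}_n=\mathrm{Log}(\mathbb T_n).$$

*Proof.* Apply Lemma 1 and Theorem 1, and pass to the closure of the subalgebra obtained. By Lemma 3(1), a subalgebra validates $(\mathrm{cc}^n)$ iff it is contained in $\mathbb T_n$. ∎

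**Corollary 1.** LGC$_0$ = LFI1 and LGC$_1$ = LFI3. The logics LGC and LGC$_n$ have the same theorems of depth at most $n$.

*Proof.* Use Theorem 2, the table above, and Lemma 2. ∎

## LGC$_n$: logics for pragmatists

Several features of LFI3 can now be obtained uniformly at every level.

**Theorem 3.** The least size of a characteristic matrix for LGC$_n$ is $2^{n+1}+1$. Moreover, LGC$_n$ has a finite Hilbert calculus whose only rule is MP.

*Proof.* For each $a\in\mathbb T_n$ we construct a formula $J_a(p)$ that is designated in $\mathbb T_n$ only at $a$. Put

$$J_1(p)=\bigwedge_{k=0}^{n+1}\circ^kp,\qquad J_0(p)=J_1(\neg p),\qquad H(p)=p\land\neg p\land\bigwedge_{k=2}^{n+1}\circ^kp ,$$

omitting the last conjunction when $n=0$. For $a\notin\{0,1\}$, choose $k$ with $\circ^ka=1/2$, and let $z<a<z'$ be the neighbours of $a$ in $Z_n$. Put

$$J_a(p)=H(\circ^kp)\land\theta_z(p,\circ^kp)\land{\sim}\theta_{z'}(p,\circ^kp).$$

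By Lemma 3, $H$ is designated in $\mathbb T_n$ only at $1/2$. Lemmas 2 and 3 then show that each $J_a$ is as required.

We have $J_a(p)\nvdash q$, whereas $J_a(p),J_b(p)\vdash q$ for $a\ne b$. So every characteristic matrix needs a different value for each $a$.

For the calculus we follow Rosser and Turquette [13]. Add to CPL$^+$ the following axioms, for all $a,b\in\mathbb T_n$:

- $\bigvee_{c\in\mathbb T_n}J_c(\alpha)$;
- $J_a(\alpha)\to\alpha$ if $a>1/3$, and $J_a(\alpha)\to(\alpha\to\beta)$ if $a<1/3$;
- $J_a(\alpha)\to J_{\sharp a}(\sharp\alpha)$ for $\sharp\in\{\neg,\circ\}$;
- $(J_a(\alpha)\land J_b(\beta))\to J_{a\#b}(\alpha\#\beta)$ for $\#\in\{\land,\lor,\to\}$.

They are valid in $\mathbb T_n$. For completeness, let $\Delta$ be maximal among the sets not deriving a given formula. By the first axiom, there is a valuation $\vartheta$ with $J_{\vartheta(p)}(p)\in\Delta$ for each variable $p$. By induction, $J_{\vartheta(\beta)}(\beta)\in\Delta$ for every $\beta$. Hence $\vartheta$ designates exactly the members of $\Delta$. ∎

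The formula $\bigvee_a(J_a(\alpha)\land J_a(\beta))$ expresses identity of values, as the connective $\equiv$ of [7] does in LFI3. For each subalgebra $Y\subseteq\mathbb T_n$, the formula $\bigvee_{a\in Y}J_a(p)$ is designated exactly on $Y$. It is thus a recovery operator for $\mathrm{Log}(Y)$ in the sense of [7].

**Remark** The Fibonacci numbers have the following explanation. Let the *profile* of $u\in\mathbb T_n$ be the 0-1 word recording which of $u,\circ u,\ldots,\circ^{n+1}u$ are designated. It carries the same information as the snapshot for $(\alpha,\neg\alpha,\neg{\circ}\alpha,\ldots,\neg{\circ}^n\alpha)$, and it has no two consecutive zeros.

Every such word occurs, by induction starting from the values 0 and 1. If $v$ has profile $w$, then $(1+v)/2$ has profile $1w$. If moreover $w$ begins with 1, then $(1-v)/2$ has profile $0w$. So there are $3,5,8,13,\ldots$ profiles.

For $n\ge2$, the profiles themselves cannot be arranged in a chain reversed by the negation of $L_n^{n+1}$. That negation fixes every profile beginning with $10$, and there are at least two of these, while an order-reversing map of a chain has at most one fixed point.

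**Remark** The laws (g$\land$) and (g$\lor$) cannot both be omitted. For even $k\ge2$, take the chain $\{-k,\ldots,k\}$ with $\neg x=-x$ and the non-negative values designated. Let $\circ0=-k$, let $\circ x=0$ for odd $x$, and let $\circ x=k$ otherwise. With $\to$ given by (imp), this matrix validates $L_1^2$, (dm) and (imp).

Any two values $x<y$ of $p$ are separated by $\circ{\circ}((p\lor q)\land r)$ at $q=x$, $r=x+1$. The formulas stating all these separations form a non-trivial set, and a characteristic matrix for $L_1^2$ + (dm) + (imp) needs $2k+1$ values to satisfy it. As $k$ is arbitrary, that logic has no finite characteristic matrix.

## Maximality and Graded Consistency

We turn to the comparison of logics. Note that a finite intersection of extensions of LGC is again an extension.

**Lemma 6.** Let $X,X_1,\ldots,X_k,Y$ be closed subalgebras of $\mathbb T$.

1. If $1/2\in Y$ or $Y=\{0,1\}$, then $\mathrm{Log}(X)\subseteq\mathrm{Log}(Y)$ iff $Y\subseteq X$.
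2. If $\bigcap_i\mathrm{Log}(X_i)\subseteq\mathrm{Log}(Y)$, then $\mathrm{Log}(X_i)\subseteq\mathrm{Log}(Y)$ for some $i$.
3. Every extension of LGC with a characteristic matrix is the logic of a closed subalgebra.

*Proof.* (1) Only the forward direction needs proof. Suppose that $1/2,y\in Y$, and let $\Delta$ consist of the formulas in $p,q$ that are designated at $(y,1/2)$. Then $\Delta$ does not entail a third variable in $Y$, so it does not in $X$ either. Hence some $(x,x')\in X^2$ designates $\Delta$. Since $\Theta(q)\subseteq\Delta$, we have $x'=1/2$. Since $\Delta$ contains $\theta_z$ or ${\sim}\theta_z$ for every $z$, we have $x=y$. For $Y=\{0,1\}$, the same argument with $\{\circ^kp:k\ge0\}$ gives $1\in X$.

(2) Otherwise choose formulas $\alpha_i$, with disjoint variables, that are valid in $X_i$ and not in $Y$. Their disjunction is valid in each $X_i$ and not in $Y$.

(3) Let $L$ be such an extension. List its non-theorems $\alpha_i$, renamed so that their variables are disjoint and avoid $q$. Each ${\sim}\alpha_i$ can be designated in the characteristic matrix, so all of them can be designated together. Hence $\{{\sim}\alpha_i\}_i\nvdash_Lq$. By Theorem 2, some closed subalgebra validates $L$ and refutes every $\alpha_i$. ∎

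**Theorem 4 (Classification).**

1. The map $X\mapsto\mathrm{Log}(X)$ is an order anti-isomorphism from the closed subalgebras of $\mathbb T$ containing $1/2$ onto the extensions of LGC that are contained in LFI1 and have a characteristic matrix. There are $2^{\aleph_0}$ such logics.
2. The map $\mathcal X\mapsto\bigcap_{X\in\mathcal X}\mathrm{Log}(X)$ is an order anti-isomorphism from the non-empty downward closed families of subalgebras of $\mathbb T_n$ onto the extensions of LGC$_n$. In particular, there are finitely many of these.

*Proof.* (1) The correspondence follows from Lemma 6(1) and (3), since LFI1 is $\mathrm{Log}(\mathbb T_0)$. For each $I\subseteq\{3,4,\ldots\}$, the set

$$\{0,1\}\cup\{2^{-k},1-2^{-k}:k\ge1\}\cup\{\tfrac12\pm2^{-k}:k\in I\}$$

is a closed subalgebra containing $1/2$, and these sets are distinct.

(2) Every subalgebra $Y$ of $\mathbb T_n$ is $\{0,1\}$ or contains $1/2$. By Lemma 6(1) and (2), $Y$ validates $\bigcap_{X\in\mathcal X}\mathrm{Log}(X)$ iff $Y\in\mathcal X$. Surjectivity follows from Theorem 2. ∎

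Without the point $1/2$, a logic need not determine its subalgebra. The subalgebras $\{\frac15,\frac25,\frac35,\frac45\}$ and $\{(\frac13)^\pm,(\frac23)^\pm\}$ give the same 3-valued matrix when their two middle values are identified.

Following [5, 7], $L$ is *maximal w.r.t.* $L'$ if $L\subsetneq L'$ and no axiomatic extension of $L$ lies strictly between them. Let $\langle x\rangle=\{\circ^kx,\neg{\circ}^kx:k\ge0\}$ be the subalgebra generated by $x$. A value is *dyadic* if it belongs to some $\mathbb T_n$.

**Theorem 5.** Let $Y$ be a subalgebra of $\mathbb T_n$, and let $L$ be an extension of LGC with a characteristic matrix. Then $L$ is maximal w.r.t. $\mathrm{Log}(Y)$ iff there is a dyadic $a\notin\{0,1\}$ with $L=\mathrm{Log}(\langle a\rangle)$ and $Y=\langle\circ a\rangle$.

*Proof.* For dyadic $a\notin\{0,1\}$, the operation $\circ$ halves the denominator of $a$. So $\langle\circ a\rangle=\langle a\rangle\setminus\{a,\neg a\}$ is the largest proper subalgebra of $\langle a\rangle$. With Theorem 4(2), this proves sufficiency.

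Conversely, let $L$ be maximal w.r.t. $\mathrm{Log}(Y)$. By Lemma 6, $L=\mathrm{Log}(X)$ for a closed $X\supsetneq Y$. For $x\in X\setminus Y$, let $W_x$ be the closure of $\langle x\rangle$. Then

$$L\subseteq\mathrm{Log}(W_x)\cap\mathrm{Log}(Y)\subseteq\mathrm{Log}(Y).$$

The last inclusion is proper. Otherwise $W_x$ would validate $\mathrm{Log}(Y)$, so it would lie in $\mathbb T_n$, and then in $Y$ by Lemma 6(1). By maximality, the first inclusion is an equality. Lemma 6(2) now gives $L=\mathrm{Log}(W_x)$, and therefore $Y\subseteq W_x$. In particular, $1\in W_x$.

We claim that $X\setminus Y$ contains a dyadic value. Suppose that the chosen $x$ is not dyadic, so that no element of $\langle x\rangle$ is. Let $\delta_k>0$ be the distance of the first coordinate of $\circ^kx$ from $\{0,1\}$. Then

$$\delta_{k+1}=\min(2\delta_k,\,1-2\delta_k).$$

If $\delta_k\le\frac12-\eta$ for some $\eta>0$ and all $k$, then $\delta_k\ge\min(\delta_0,2\eta)$ for all $k$. This contradicts $1\in W_x$. So $1/2\in W_x$.

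Any dyadic $y\in W_x$ is, up to negation, a limit of values $\circ^{k_i}x$ with $k_i\to\infty$. A cluster point $y'\in W_x$ of the values $\circ^{k_i-1}x$ satisfies $\circ y'\in\{y,\neg y\}$. Starting from $1/2$, we thus find dyadic elements of $W_x$ with arbitrarily large denominators. One of them lies outside the finite set $Y$, which proves the claim.

Take a dyadic $a\in X\setminus Y$. Then $W_a=\langle a\rangle$, so $L=\mathrm{Log}(\langle a\rangle)$ and $Y\subsetneq\langle a\rangle$. Hence $Y\subseteq\langle\circ a\rangle$, and maximality together with Lemma 6(1) forces equality. ∎

**Corollary 2.** Among the extensions of LGC with a characteristic matrix:

1. LFI1 is the only one that is maximal w.r.t. classical logic;
2. LFI3 is the only one that is maximal w.r.t. LFI1;
3. if $c$ is dyadic with denominator at least 4, exactly two are maximal w.r.t. $\mathrm{Log}(\langle c\rangle)$.

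*Proof.* For dyadic $a$ and $c$, we have $\langle\circ a\rangle=\langle c\rangle$ iff $\circ a\in\{c,\neg c\}$. Up to negation, the solutions are $c/2$ and $(1-c)/2$. For $c=0$, the first is excluded. For $c=1/2$, they coincide. In case (3), they generate different subalgebras. ∎

Within this class of logics, the descent from classical logic to LFI1 and then to LFI3 is therefore forced. It continues as a full binary tree, with two 7-valued logics, four 9-valued logics, and so on.

## LGC: a many-valued logic for skeptics

No axiom $(\mathrm{cc}^n)$ holds in LGC. For instance, $\circ$ exchanges $1/5$ and $3/5$, so a statement of value $3/5$ produces a conflict at every second level. By Theorem 4, LGC has uncountably many extensions, and hence undecidable ones. None of the latter can be reached with finitely many additional axioms.

**Theorem 6.** Let $L$ be a non-trivial logic obtained from LGC by adding finitely many axioms of depth at most $m$, where $m\ge1$.

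1. Every non-theorem of $L$ is refuted in a finite subalgebra of $\mathbb T$ that validates $L$.
2. The set of theorems of $L$ is coNP-complete.
3. $L$ proves some $(\mathrm{cc}^n)$ iff it proves $(\mathrm{cc}^N)$ for $N=3\cdot2^m$. This can be decided from the added axioms.

*Proof.* We use a Markov partition, as is usual in symbolic dynamics [11]. Call a set $S$ of $m$-cells *good* if it is closed under $\neg$ and the added axioms are designated whenever their variables take values in $\bigcup S$. By Lemma 2, this is a finite check. For good $S$, the set

$$X_S=\{u:\circ^ku\in\textstyle\bigcup S\text{ for all }k\ge0\}$$

is either empty or a closed subalgebra that validates $L$. Any subalgebra that validates $L$ lies in $X_S$, where $S$ is the good set of $m$-cells that it meets. By Theorem 2, the theorems of $L$ are the formulas valid in all non-empty $X_S$.

A *piece of order $j$* is a set

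$$\Big\{u\in\mathbb T:\frac{i}{3\cdot2^j}\le u\le\frac{i+1}{3\cdot2^j}\Big\},\qquad 0\le i<3\cdot 2^j .$$

It is closed, lies in one $j$-cell, and is the union of two pieces of order $j+1$. The operation $\circ$ maps each piece of order $j+1$ bijectively onto a piece of order $j$. An *$S$-path* is a sequence $I_0,I_1,\ldots$ of pieces of order $m$, contained in $\bigcup S$, with $I_{k+1}\subseteq\circ[I_k]$.

By induction on $j$, the values $u$ with $\circ^ku\in I_k$ for all $k\le j$ form a piece of order $m+j$. By compactness, and since cells separate points, each infinite $S$-path determines exactly one value, and it lies in $X_S$. Conversely, each $u\in X_S$ is determined by an $S$-path: choose $I_0\ni u$, and then successively $I_{k+1}\subseteq\circ[I_k]$ containing $\circ^{k+1}u$.

(1) Suppose that $\alpha$ has depth at most $m+j$ and is refuted in $X_S$. By Lemma 2, the refutation depends only on the first $j+1$ terms of the path for each variable. There are finitely many pieces of order $m$, so these initial segments can be continued to eventually periodic $S$-paths. The corresponding values have finite orbits. They generate a finite subalgebra of $X_S$ that refutes $\alpha$.

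(2) A certificate of refutation consists of $S$ and these initial segments, each ending in a piece from which an infinite $S$-path starts. The latter is a property of a fixed finite graph. From each segment we compute the element of $\mathbb T_{m+j}$ in the corresponding cell, and then we evaluate $\alpha$ on these binary fractions. We may take $j$ to be the depth of $\alpha$, so this takes polynomial time. Hardness holds because the positive fragment of $L$ is CPL$^+$.

(3) The axiom $(\mathrm{cc}^n)$ fails iff, for some good $S$, an infinite $S$-path has an undesignated term $I_{n+2}$. There are $N$ pieces of order $m$. So if $(\mathrm{cc}^N)$ fails, a piece is repeated before that term. Repeating the intervening loop refutes $(\mathrm{cc}^n)$ for arbitrarily large $n$. Since $(\mathrm{cc}^n)$ implies $(\mathrm{cc}^{n+1})$, all these axioms fail. Finally, the procedure in (2) is effective in the added axioms, so it decides $(\mathrm{cc}^N)$. ∎

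The last result shows that the unbounded contexts in Definition 1 cannot be avoided.

**Theorem 7.** Suppose that an extension $L$ of LGC is axiomatized outright by MP and axiom schemas of depth at most $m$. Then $L$ is determined by finitely many matrices, each with at most $2^{m+1}+1$ values. LGC itself has no such axiomatization, for any $m$.

*Proof.* Let $X$ be a closed subalgebra that validates $L$, and let $u\equiv_mv$ in $X$. We show that no formula $\gamma(p,\bar q)$, with parameters $\bar w$ from $X$, separates $u$ from $v$.

Let $\tau=p\land\cdots\land p$ be longer than $\gamma$. Define a map $g$ from formulas to $X$ by the same recursion as a valuation with $p\mapsto u$ and $\bar q\mapsto\bar w$, except that $g(\tau)$ is set to $v$ instead of $u$. Then

$$g(\gamma)=\gamma(u,\bar w),\qquad g(\gamma[\tau/p])=\gamma(v,\bar w).$$

The map $g$ commutes with each connective up to $\equiv_m$. By Lemma 2(1) and induction, for every substitution $\sigma$ and every $\delta(p_1,\ldots,p_k)$ of depth $j\le m$,

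$$g(\sigma\delta)\equiv_{m-j}\delta(g(\sigma p_1),\ldots,g(\sigma p_k)).$$

So $g$ designates all instances of the axioms, and the set of formulas it designates is closed under MP. It therefore designates the theorem $\gamma\leftrightarrow\gamma[\tau/p]$, as required.

Inseparability by formulas with parameters is a congruence on $X$ compatible with designation. By Lemma 2(2), it has at most $2^{m+1}+1$ classes. By Theorem 2, the resulting quotients determine $L$, and there are finitely many of them up to isomorphism. For $L=\mathrm{LGC}$ and $X=\mathbb T$, this contradicts Lemma 3(3), by which any two values are separated. ∎

For logics obeying the laws of Definition 1, the attitudes towards consistency described in [7] thus share one scale of truth values and one consistency operator. They differ in which values they admit. The dogmatist admits only $0$, $1/2$ and $1$, each further level of questioning halves the unit of the scale, and the skeptic admits the whole of $\mathbb T$.
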